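# On the number of terms needed for approximation by Kolmogorov superpositions and RBF networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact metric space of dimension $n\ge2$, and let $h_1,\dots,h_k$ be fixed continuous functions on $X$. We prove that the sums $\sum_j g_j(h_j(x))$ can be dense in $C(X)$ only if $k\ge 2n+1$. Thus the number of terms in Kolmogorov's superposition theorem cannot be reduced even when exact representation is replaced by approximation. As a consequence we determine, up to homeomorphism, the compact sets on which RBF networks with $k$ fixed affinely independent centroids in $\mathbb R^d$, $3\le k\le d$, can be universal approximators.

## 1. Introduction

A radial basis function (RBF) network is a linear combination of units, each of which depends only on the distance from the input to a centroid. If the centroids can be chosen freely, then under mild conditions on the activation these networks approximate all continuous functions on all compact sets [10]. Ismayilova and Ismailov [4] studied networks whose centroids are confined to a fixed set $S=\{c_1,\dots,c_k\}\subset\mathbb R^d$:
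$$\mathcal G(\sigma,S)=\operatorname{span}\{\sigma(\|x-c\|-\theta):\ c\in S,\ \theta\in\mathbb R\}.\tag{1.1}$$
They asked on which compact sets $X$ this space is dense. They derived a sufficient condition from a theorem of Sproston and Strauss [13], and treated two centroids using a theorem of Marshall and O'Farrell [7]. They also showed that $X$ must contain no cycle, that is, no finite set carrying a nonzero annihilating measure.

These conditions do not tell us how many centroids a set of given dimension requires. That question is a case of a general one. For fixed $h_1,\dots,h_k\in C(X)$, put
$$\mathcal A(h_1,\dots,h_k)=\Big\{\sum_{j=1}^k g_j(h_j(x)):\ g_j\in C(\mathbb R)\Big\}.\tag{1.2}$$
If $\dim X=n$, how small can $k$ be when this space is dense in $C(X)$?

Kolmogorov [5] for the cube, and Ostrand [9] for every $n$-dimensional compact metric space, found $2n+1$ functions for which (1.2) equals $C(X)$. Sternfeld [14] proved that for $n\ge2$ equality is impossible with $2n$ functions; see also Levin [6] and Dzhenzher [1]. Sternfeld's argument uses the uniform bound on the $g_j$ given by the open mapping theorem. Density gives no such bound, and for the circle it does save a term (see the final remark). Vitushkin and Henkin [15] excluded density for continuously differentiable $h_j$ on a cube, but their theorem does not cover merely continuous $h_j$.

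We prove that the answer is $2n+1$ for every $X$ and every $n\ge2$. Sternfeld's theorem is a consequence and is not used.

The idea is as follows. Suppose $k=2n$, and let $M$ be the largest value of the $|g_j|$. Where $n$ of the terms in (1.2) equal $M$, the sum is nonnegative, and it vanishes only if the other $n$ terms equal $-M$. Dimension theory supplies such points when the peaks of the $g_j$ are spread finely enough (Section 3). Finitely many odd conditions force the peaks to spread in this way (Section 4), and the Borsuk–Ulam theorem lets us satisfy these conditions. For suitable target functions the peaks lie among the zeros of a polynomial, and then they produce a cycle (Section 5). Section 6 returns to RBF networks.

## 2. The dimension theorem

The following theorem is our main result.

**Theorem 2.1.** *Let $X$ be a compact metric space with $\dim X\ge n\ge2$, and let $h_1,\dots,h_k\in C(X)$. If $\mathcal A(h_1,\dots,h_k)$ is dense in $C(X)$, then $k\ge2n+1$.*

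Here $\dim$ is the covering dimension. A *continuum* will be a compact connected set with more than one point. We use the following classical facts about compact metric spaces [2, 3, 8].

**(D1)** A space of finite dimension at least $m\ge1$ contains an $m$-dimensional *Cantor manifold*. This is an $m$-dimensional compact set which is not the union of two proper closed subsets meeting in dimension at most $m-2$. All its nonempty open subsets have dimension $m$.

**(D2)** A space has dimension at most $m$ if it is a countable union of closed sets of dimension at most $m$, or if it maps to a zero-dimensional space with fibers of dimension at most $m$. A space containing no continuum has dimension at most $0$.

**(D3)** If no continuum meets both of two disjoint closed sets, then these sets lie in complementary closed sets. Every point of a continuum of diameter greater than $2\rho$ lies in a subcontinuum of diameter between $\rho$ and $2\rho$.

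Until the proof is completed in Section 5, we assume that Theorem 2.1 is false. Take a counterexample with $n$ minimal, and then with $k\le2n$ minimal. Density passes to closed subsets and makes $(h_1,\dots,h_k)$ injective. So we may assume that $X\subset\mathbb R^k$ is an $n$-dimensional Cantor manifold and that the functions
$$Ag(x)=g_1(x_1)+\dots+g_k(x_k)$$
are dense in $C(X)$. We write $\pi_j(x)=x_j$.

By the minimality of $k$, each set $X\cap\{x_j=t\}$ has dimension at most $n-1$. By (D2), the preimage under $\pi_j$ of a closed nowhere dense set is therefore nowhere dense in every $n$-dimensional Cantor manifold in $X$. By the minimality of $n$, if $2\le m<n$, then at least $2m+1$ coordinates are nonconstant on every $m$-dimensional compact subset of $X$.

By a *value* we mean a real number labelled with an index $j$. A set of values $E$ is thus a tuple $(E_1,\dots,E_k)$ of subsets of $\mathbb R$, and $|E|=\sum|E_j|$. The coordinate $x_j$ *lies in* $E$ if $x_j\in E_j$. The first lemma is a counting form of the absence of cycles.

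**Lemma 2.1.** *Let $E$ and $F$ be finite sets of values. Suppose that each value in $F\setminus E$ is a coordinate of at least $2k$ points of $X$ having all coordinates in $E\cup F$. Then $|F\setminus E|\le|E|$.*

**Proof.** Let $P$ be the set of points of $X$ with all coordinates in $E\cup F$. Double counting gives $|P|\ge2|F\setminus E|$. On $P$ the functions $Ag$ form a dense space of dimension at most $|E\cup F|$. Hence $|P|\le|E|+|F\setminus E|$. ∎

**Lemma 2.2.** *At least two coordinates are nonconstant on every continuum $\Gamma\subset X$. If $Z$ is a closed nowhere dense set of values, then at some point of $\Gamma$ two of these coordinates lie outside $Z$.*

**Proof.** If only $x_j$ is nonconstant, then $\Gamma$ is a segment. Put $J=\pi_j(\Gamma)$. The nonempty open subset $(X\setminus\Gamma)\cap\pi_j^{-1}(\operatorname{int}J)$ of $X$ contains an $n$-dimensional compact set $Y$. Extend $f\in C(Y)$ by zero to $\Gamma$, and approximate it within $\varepsilon$ by $Ag$. Then $g_j$ is within $\varepsilon$ of a constant on $J$. So the other $k-1$ coordinates give density on $Y$, contrary to the minimality of $k$.

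For the second assertion, pass to a subcontinuum with the fewest nonconstant coordinates, and let $x_a,x_b$ be two of them. Take a point with $x_a\notin Z_a$, and a subcontinuum through it on which this remains true. There $x_b$ is still nonconstant, so it takes a value outside $Z_b$. ∎

A *plane* will mean a translate of a two-dimensional coordinate subspace. A continuum is *planar* if it lies in a plane.

**Lemma 2.3.** *For each $\rho>0$, only finitely many planes contain a continuum of $X$ of diameter at least $\rho$.*

**Proof.** Otherwise, after renumbering, there is a Hausdorff convergent sequence of such continua $C_l$ in distinct planes parallel to the $(x_1,x_2)$-plane. By Lemma 2.2, $x_1$ is nonconstant on the limit. So there are three disjoint nondegenerate closed intervals $J_1,J_2,J_3\subset\pi_1(C_l)$ for all large $l$. By (D3), there are continua $C_{l,q}\subset C_l$ with $\pi_1(C_{l,q})=J_q$. Pass to convergent subsequences and apply Lemma 2.2 again. For each $q$, the intervals $R_{l,q}=\pi_2(C_{l,q})$ with large $l$ then have a common point. Keep three such indices $l$.

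Fix $q$. One of the three intervals, say $R_{l_0,q}$, is covered by the other two. Let $f$ be $1$ on $C_{l_0,q}$ and $0$ on the other two continua. Suppose $|f-g_1(x_1)-g_2(x_2)|<1/2$ on their union, and put $b=1/2-\min_{J_q}g_1$. Then $g_2>b$ somewhere on $R_{l_0,q}$, while $g_2<b$ on the other two intervals. This is impossible.

By the Hahn–Banach theorem, $\bigcup_l C_{l,q}$ carries a nonzero signed measure $\mu_q$ annihilating all functions $g_1(x_1)+g_2(x_2)$. The measures $\mu_1,\mu_2,\mu_3$ have disjoint supports and total mass zero. So some nonzero linear combination of them has mass zero on each of the three planes. It annihilates every $Ag$, a contradiction. ∎

Call a value $t$ with index $j$ *exceptional* if $x_j\equiv t$ on some plane containing a continuum of $X$. There are only countably many exceptional values. If a continuum has a constant nonexceptional coordinate, then it has at least three nonconstant coordinates.

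Take a nonexceptional $t$ interior to $\pi_1(X)$. The set $X\cap\{x_1=t\}$ has dimension $n-1$, so at least $2n-1$ coordinates are nonconstant on it. Hence **$k=2n$**. For $i\ne j$ we now obtain
$$\dim\big(X\cap\{x_i=t,\ x_j=u\}\big)\le n-2\quad\text{if $n\ge3$ or $t$ is nonexceptional.}\tag{2.1}$$

The next proof descends through nested Cantor manifolds, an idea also used by Sternfeld [14].

**Lemma 2.4.** *Let $V\subset X$ be compact and $n$-dimensional, and let $b_1,\dots,b_{2n}\in\mathbb R$. There is a set $I$ of $n$ indices such that the projection $\pi_I(V)\subset\mathbb R^I$ has interior points and*
$$\sum_{j\notin I}b_j-\sum_{i\in I}b_i\ge\max_j b_j-\min_j b_j.$$

**Proof.** We may assume $b_1\le\dots\le b_{2n}$. By Baire's theorem in $(\mathbb R^{\mathbb N})^k$, there are countable dense sets $Q_j$ of nonexceptional values such that $\prod_{i\in I}Q_i$ misses $\pi_I(V)$ whenever the latter is nowhere dense.

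Start with an $n$-dimensional Cantor manifold $C_n\subset V$. Given $C_m$, take its first nonconstant coordinate $x_i$, and a number in $Q_i$ interior to its range. The corresponding level set separates $C_m$. So it contains an $(m-1)$-dimensional Cantor manifold $C_{m-1}$, or a point if $m=1$.

Let $I=\{i_1,\dots,i_n\}$ be the indices chosen in succession. The final point shows that $\pi_I(V)$ meets $\prod_{i\in I}Q_i$, so it has interior points. For $1\le m<n$, at least $2m+1$ coordinates are nonconstant on $C_m$. Hence $i_1=1$ and $i_l\le2l-2$ for $l\ge2$. The difference in question is therefore at least $b_{2n}-b_1+\sum_{l=1}^{n-1}(b_{2l+1}-b_{2l})$. ∎

## 3. Cylinders and closed systems

For an open set $O\subset\mathbb R^k$ and a compact set $Y$, let $H^m_O(Y)=\check H^m(Y,Y\setminus O;\mathbb Z)$. This is the Čech cohomology of $Y\cap O$ with compact supports. We use the following standard properties [3, 12]:

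- the exact sequence of a closed subset, and the Mayer–Vietoris sequence of a closed cover, whose coboundary we denote by $\Delta$;
- continuity under decreasing intersections;
- $H^m_O(Y)=0$ for $m>\dim Y$, and $H^m_O(Y)\ne0$ for some $O$ if $m=\dim Y$.

Suppose $\pi_j(Y)\subset[a,b]$, where $a<b$, and write $Y_t=Y\cap\{x_j=t\}$. A class $\beta\in H^m_O(Y)$ *splits* over $[a,b]$ if some class on $Y$ agrees with $\beta$ on $Y_a$ and vanishes on $Y_b$. Equivalently, $\beta$ is the sum of a class vanishing on $Y_a$ and a class vanishing on $Y_b$. The classes that split form a subgroup. Gluing by the Mayer–Vietoris sequence gives two facts.

**(S1)** Let $Y=Y'\cup Y''$ with closed $Y'\supset Y_a$ and $Y''\supset Y_b$. If $\beta$ vanishes on $Y'\cap Y''$, then it splits. In particular, it splits if it vanishes on some $Y_t$ with $t\in[a,b]$.

**(S2)** If $\beta$ splits on the part of $Y$ over a subinterval, then it splits on $Y$. Indeed, continue the splitting class by $\beta$ to the left and by zero to the right.

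**Definition 3.1.** *A cylinder of type $j$ with base $[a,b]$ is a compact set $Y\subset X\cap\pi_j^{-1}[a,b]$ with a class $\beta\in H^{n-1}_O(Y)$, for some $O$, which does not split over $[a,b]$. A compact set $Y\subset X$ is irreducible if, for some $O$, a nonzero class in $H^n_O(Y)$ vanishes on every proper closed subset.*

By (S1), a cylinder projects onto its base. By the Mayer–Vietoris sequence, an irreducible set is an $n$-dimensional Cantor manifold.

**Lemma 3.1.** *(a) Every $n$-dimensional compact subset of $X$ contains an irreducible set. Every cylinder contains an irreducible cylinder with the same type and base.*

*(b) If $Y$ is irreducible and $[a,b]\subset\operatorname{int}\pi_j(Y)$, $a<b$, then the part of $Y$ over $[a,b]$ is a cylinder of type $j$.*

*(c) If the class of a cylinder $Y$ vanishes on a closed set $Z\subset Y$, for example if $\dim Z\le n-2$, then $Y\setminus Z$ contains a cylinder with the same type and base.*

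**Proof.** (a) By continuity and Zorn's lemma, a nonzero $n$-dimensional class has a minimal closed set on which it is nonzero. For a cylinder, apply this to the coboundary of $(\beta|_{Y_a},0)$ in the exact sequence of $Y_a\cup Y_b\subset Y$. This coboundary vanishes on a closed subset exactly when $\beta$ splits there.

(b) The given $n$-dimensional class vanishes on $Y^-=Y\cap\{x_j\le b\}$ and on $Y^+=Y\cap\{x_j\ge a\}$. So it equals $\Delta\beta$ for a class $\beta$ on $Y^-\cap Y^+$. A class on this intersection that vanishes at one end extends by zero beyond that end, so $\Delta$ kills it. Hence $\beta$ does not split.

(c) By continuity, $\beta$ vanishes on $Y\cap N$ for a closed neighborhood $N$ of $Z$. So it is the image of some $\beta_1\in H^{n-1}_{O\setminus N}(Y)=H^{n-1}_{O\setminus N}(\overline{Y\setminus N})$. A splitting of $\beta_1$ would give one of $\beta$. ∎

Let $T=\prod T_j$, where each $T_j$ is a finite union of nondegenerate compact intervals. An *$r$-net* in $T$ is a finite set of values $\Lambda$ such that $\Lambda_j\subset T_j$ meets every interval of length $r$ in $T_j$.

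**Lemma 3.2.** *Let $Y\subset T$ be a cylinder of type $i$.*

*(a) There is $r>0$ with the following property. For every $r$-net $\Lambda$ and every nondegenerate closed interval $J$ of length at most $r$ in the base, $Y$ contains a continuum $\Gamma$ with $\pi_i(\Gamma)=J$, each point of which has $n-1$ coordinates other than $x_i$ in $\Lambda$. If $n=2$, it suffices that $\Lambda_j$ be given for three indices $j$.*

*(b) For each $t$ in the base there is $r>0$ with the following property. For every $r$-net $\Lambda$ and every $t'$ in the base with $|t'-t|\le r$, the set $Y_{t'}$ contains a continuum of diameter at least $r$, each point of which has $n-2$ coordinates other than $x_i$ in $\Lambda$. If $t$ is nonexceptional and $j\ne i$ is given, we can also require that $x_j$ vary by at least $r$ on this continuum.*

**Proof.** (a) The class $\beta$ has degree $m=n-1$ and comes from the nerve of a finite open cover. So it vanishes on every compact subset which maps into an $(m-1)$-dimensional polyhedron with sufficiently small fibers.

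Let $K$ be the part of $Y$ over $J$. Let $P\subset K$ be the closed set of points with at least $m$ coordinates other than $x_i$ in $\Lambda$. Suppose no continuum in $P$ joins the two ends of $K$. By (D3) and Urysohn's lemma, there is a continuous $u$ on $K$ that equals $0$ and $1$ on the respective ends and takes only these values on $P$. By (S1) and (S2), $\beta$ is nonzero on $F=\{u=1/2\}$.

Since $F$ misses $P$, for small $\tau>0$ each point of $F$ has fewer than $m$ coordinates other than $x_i$ within $\tau$ of $\Lambda$. For each $j\ne i$, collapse to a point every component of the complement in $T_j$ of the $\tau$-neighborhood of $\Lambda_j$. Omit the coordinate $x_i$. This maps $F$ into an $(m-1)$-dimensional polyhedron, and on each fiber all coordinates vary by at most $r$. For small $r$ this is a contradiction.

If $n=2$ and only three sets $\Lambda_j$ are given, then at least three coordinates vary by at most $r$ on each component of $F$. By Lemma 2.2 and compactness, the diameters of these components tend to zero uniformly with $r$. So $F$ maps to a finite set with small fibers, and we reach the same contradiction.

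(b) Let $n=2$. The components of $Y_{t'}$ cannot all be small, since $\beta$ is nonzero on $Y_{t'}$. This proves the first assertion in this case.

In all remaining cases (2.1) applies. Fix $j\ne i$. By continuity and compactness, for small $\tau$ the class $\beta$ vanishes on each of the sets
$$K_q=Y\cap\{|x_i-t|\le\tau,\ \ 2q\tau\le x_j\le(2q+3)\tau\},\qquad q\in\mathbb Z.$$
So it vanishes on the disjoint union of the even $K_q$, and on that of the odd $K_q$. Hence $\beta=\Delta\gamma$ on $\bigcup K_q$, where $\gamma$ has degree $n-2$ and is defined on the union of the overlaps $K_q\cap K_{q+1}$.

For $|t'-t|\le\tau$ we have $\Delta\gamma\ne0$ on $Y_{t'}$. As in Lemma 3.1(b), $\gamma$ fails to split in the direction $x_j$ on some $Y_{t'}\cap K_q\cap K_{q+1}$. Now repeat the proof of (a) for $\gamma$, with $m=n-2$, over an $x_j$-interval of length $r\le\tau$, omitting both $x_i$ and $x_j$. If $m=0$, the set $F$ is simply empty. The required $r$ does not depend on $t'$. ∎

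**Definition 3.2.** *Consider a finite family of irreducible cylinders, and let $T_j$ be the union of the bases of those of type $j$. The family is a closed system with range $T=\prod T_j$ if:*

*(i) all the cylinders lie in $T$;*

*(ii) one of them has type $1$ and base $T_1$;*

*(iii) for any $2k$ points of $X$ and any $t\in T_j$, some cylinder of type $j$ avoids these points and has $t$ in its base.*

**Lemma 3.3.** *Every $n$-dimensional compact subset of $X$ contains a closed system.*

**Proof.** Begin with one cylinder of type $1$. Suppose we have finitely many irreducible cylinders of types less than $i$, on all of which $x_j\in T_j$ for $j<i$. Let $Y$ be one of them, of type $j$, and let $\pi_i(Y)=[a,b]$. We shall shrink $Y$, keeping its base, until its projection to the $x_i$-axis is covered by the bases of finitely many cylinders of type $i$ lying in the original $Y$.

By Lemma 3.1(b), all compact intervals in $(a,b)$ are such bases. So it suffices either to find such a base of the form $[b-\tau,b]$ or to remove $\{x_i=b\}$ from $Y$, and then to do the same at $a$.

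Choose a nonexceptional $t$ in the base of $Y$. By (2.1) and Lemma 3.1(c), we can shrink $Y$ so that $K=Y\cap\{x_i\ge b-\tau\}$ misses $\{x_j=t\}$ for some $\tau>0$. Let $\beta$ be the new class of $Y$. If it does not split on $K$ over $[b-\tau,b]$, then $K$ is the required cylinder of type $i$.

Otherwise there is a class $\beta'$ on $Y$ that agrees with $\beta$ on $\{x_i=b\}$ and vanishes on $\{x_i\le b-\tau\}$. It vanishes on $\{x_j=t\}$, so it splits over the base of $Y$. Therefore $\beta-\beta'$ does not split. Since $\beta-\beta'$ vanishes on $\{x_i=b\}$, Lemma 3.1(c) removes this set.

Doing this for all cylinders and for $i=2,\dots,k$ gives (i) and (ii). Finally, each cylinder contains an irreducible cylinder with the same base that avoids any given $2k$ points. By the compactness of $X^{2k}$, finitely many of these give (iii). ∎

**Lemma 3.4.** *Let $X'$ be the union of a closed system with range $T$, and let $G_j\subset T_j$ be open in $\mathbb R$. Suppose that $x\in X'$ and $x_i\in G_i$ imply $x_j\in\overline{G_j}$, for all $i,j$. Then either all $G_j$ are empty, or each $G_j$ is dense in $T_j$.*

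**Proof.** In a cylinder $Y$ of the system, the points with $x_j\notin\partial G_j$ for all $j$ are dense. Such a point has either all or none of its coordinates in $G$. The closures of these two kinds of points cover $Y$ and meet within the zero-dimensional set $\prod\partial G_j$. Since $Y$ is a Cantor manifold, one of the closures is $Y$.

Thus either $Y\subset\prod\overline{G_j}$, or no point of $Y$ has a coordinate in $G$. By (ii), $G_1$ is dense in $T_1$ or empty. This decides the alternative in the same way for all cylinders. ∎

## 4. Balanced outer functions

Fix a compact interval $L$ with $X\subset L^k$. A *grid* is a finite subset of $L$ containing its endpoints. It divides $L$ into closed *cells*, whose largest length is the *mesh*.

**Definition 4.1.** *A tuple $g\in C(L)^k$ is balanced for a grid if:*

*(i) every $g_j$ vanishes on the grid;*

*(ii) $\max_J g_j=-\min_J g_j$ for every $j$ and every cell $J$;*

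*(iii) for $a\ne b$, every continuum in $L^2$ on which $g_a(u)+g_b(v)$ has no zero lies within the mesh of the boundary of its bounding rectangle.*

Nonzero multiples of a balanced tuple are balanced.

**Lemma 4.1.** *For every grid there are $N$ and a continuous odd map $\Phi:C(L)^k\to\mathbb R^N$ all of whose zeros are balanced.*

**Proof.** Conditions (i) and (ii) are finitely many continuous odd equations. Call the numbers $\max_J|g_i|$, for all $i$ and all cells $J$, the *amplitudes*. They are even continuous functions of $g$. For each amplitude $\lambda=\lambda(g)$, index $j$, cell $J$ and endpoint $y$ of $J$, put
$$\psi(g)=\max\Big\{0,\ \max_{t\in J}\min\big\{-g_j(t)-\lambda,\ \lambda-\max_{[y,t]}g_j\big\}\Big\}.$$
Thus $\psi(g)>0$ means that $g_j$, starting from $y$, falls below $-\lambda$ before it reaches $\lambda$. The numbers $\psi(g)$ and $\psi(-g)$ cannot both be positive. So the odd equation $\psi(g)-\psi(-g)=0$ makes both vanish. We add all these equations and verify (iii).

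By symmetry, suppose $g_a(u)+g_b(v)<0$ on a continuum $C$ with bounding rectangle $R_a\times R_b$. If either side contains no cell, there is nothing to prove. Otherwise let $\lambda$ be the largest amplitude of $g_j$ on a cell contained in $R_j$, for $j=a,b$.

Let $W_j$ be the union of those components of $\{g_j<\lambda\}$ on which $g_j<-\lambda$ somewhere. Our equations show that $W_j$ contains no grid point. So each of its components lies in a cell of amplitude greater than $\lambda$. Hence $W_j\cap R_j$ lies within the mesh of the ends of $R_j$.

The set $\Omega=\{(u,v)\in C:u\in W_a\text{ or }v\in W_b\}$ is open in $C$. It contains every point of $C$ where one of the two terms equals $\lambda$, since the other term is then less than $-\lambda$. By (ii) such a point exists. Also $g_j=\lambda$ on $\partial W_j$, so $\Omega$ is closed. Hence $\Omega=C$, which proves (iii). ∎

Write $\|g\|_T=\max_j\max_{T_j}|g_j|$. The rest of this section proves the following maximum principle.

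**Theorem 4.1.** *There are a compact set $X'\subset X$, a nonempty open subset $B$ of $X$ disjoint from $X'$, and a product $T^0\supset B$ of finite unions of compact intervals, with the following property. For every $r>0$ there are a grid and a constant $C$ such that*
$$\max_J g_j\ \ge\ \|g\|_{T^0}-C\max_{X'}|Ag|\tag{4.1}$$
*for every balanced $g$, every $j$ and every closed interval $J\subset T^0_j$ of length $r$.*

Take a closed system with range $T$, and a point of $X$ interior to $T$. By Lemma 3.1 we can shrink the cylinders to avoid this point. Let $X'$ be their union, and let $B\subset\operatorname{int}T$ be an open neighborhood of the point in $X$ that misses $X'$.

Fix an increasing sequence of grids with mesh tending to zero. Choose it so that each grid contains the endpoints of the $T_j$, and each exceptional value belongs to some grid. Fix also a free ultrafilter on $\mathbb N$. Limits in $\nu$, including Hausdorff limits of compact sets, are taken along it, and "almost all $\nu$" refers to it.

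Call a sequence $(g^\nu)$ *admissible* if $g^\nu$ is balanced for the $\nu$-th grid and $\max_{X'}|Ag^\nu|\to0$. Put $M^\nu=\|g^\nu\|_T$. For a sequence $D=(D^\nu)$ of nonnegative numbers, define closed sets
$$E_j(D)=\{\lim t^\nu:\ t^\nu\in T_j,\ \ |g_j^\nu(t^\nu)|\ge M^\nu-D^\nu\text{ for almost all }\nu\}.$$
By Definition 4.1(ii), we can always choose the $t^\nu$ so that $g_j^\nu(t^\nu)\ge M^\nu-D^\nu$.

Given a finite set $\Lambda\subset E(D)$, make such a choice for each of its values. This gives sets $\Lambda^\nu$. If $\Lambda$ is an $r/2$-net, then almost all $\Lambda^\nu$ are $r$-nets. A *$\Lambda$-curve* is a continuum which is the limit of continua $\Gamma^\nu\subset X'$, each point of which has at least $n-1$ coordinates in $\Lambda^\nu$.

**Lemma 4.2.** *Let $\Gamma$ be a $\Lambda$-curve with $\Lambda\subset E(D)$, and put $D'=(n-1)D+1$. Every point of $\Gamma$ has at least $2n-2$ coordinates in $E(D')$. If $\Gamma$ contains no planar continuum, then all coordinates of all its points lie in $E(D')$.*

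**Proof.** By (D3), every point of a $\Lambda$-curve lies on arbitrarily small $\Lambda$-curves contained in it. Fix $x\in\Gamma$ and a neighborhood of $x$. Among the $\Lambda$-curves in $\Gamma$ within this neighborhood, choose $\Gamma_1$ with the smallest set $K$ of indices of nonconstant coordinates. Then $|K|\ge2$, and all $\Lambda$-curves in $\Gamma_1$ have the same set $K$. Shrinking $\Gamma_1$, we may assume that $\pi_j(\Gamma_1)$ misses $\Lambda_j$ for $j\in K$.

Let $a,b\in K$ be distinct. Take a point with $x_a$ interior to $\pi_a(\Gamma_1)$. On a small $\Lambda$-curve through it, there is a point where also $x_b$ is interior to $\pi_b(\Gamma_1)$. By Definition 4.1(iii), almost all $\Gamma_1^\nu$ therefore contain a point where $g_a^\nu+g_b^\nu=0$.

At that point, $n-1$ of the other terms of $Ag^\nu$ are at least $M^\nu-D^\nu$. The remaining $n-1$ terms are at least $-M^\nu$, and the total tends to zero. So each of the remaining terms is at most $-M^\nu+(n-1)D^\nu+1$. In the limit we get a point of $\Gamma_1$ whose coordinates other than $x_a,x_b$ lie in $E(D')$.

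The same argument applies to every $\Lambda$-curve in $\Gamma_1$. Since $E(D')$ is closed, all points of $\Gamma_1$ have this property. If $\Gamma_1$ is not planar, then $|K|\ge3$, and by varying $a,b$ we obtain all the coordinates. Now let the neighborhood shrink to $x$. ∎

A *scale* for an admissible sequence is a list $D_1,D_2,\dots$ of nonnegative sequences with $D_{m+1}\ge(n-1)D_m+1$. We write $E^m=E(D_m)$. If $n\ge3$, we also require that $\bigcup_mE^m_j$ be dense in $T_j$ for each $j$. Thus, whenever Lemma 3.2(b) needs a net, we can take it from some $E^m$. For $n=2$ that statement needs no net. A scale is *thin* if every $E^m$ is a finite set of exceptional values.

**Lemma 4.3.** *If a scale is not thin, then $G_j=\bigcup_m\operatorname{int}E^m_j$ is dense in $T_j$ for every $j$.*

**Proof.** Suppose first that some $E^m_i$ contains a nonexceptional value $t$. Take a cylinder of the system whose base contains almost all $t^\nu$. For any $j\ne i$, Lemma 3.2(b) gives a $\Lambda$-curve in $\{x_i=t\}$ on which $x_j$ is nonconstant. It contains no planar continuum. By Lemma 4.2, the interior of its projection to the $x_j$-axis lies in $G_j$. So $G_j\ne\emptyset$.

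Now let $x\in X'$ and $x_i\in G_i$, for any $i$. Every neighborhood of $x$ in $X'$ contains a cylinder of type $i$ with base in $G_i$. Apply the same argument to a nonexceptional interior point of its base. This gives $x_j\in\overline{G_j}$ for all $j$. Lemma 3.4 now gives the conclusion.

It remains to show that if all $E^m$ consist of exceptional values, then they are finite. Suppose that distinct values $t_l\in E^m_i$ converge. We may assume that they are interior to the base of one cylinder. Lemmas 3.2(b) and 4.2 give continua $\Gamma_l\subset\{x_i=t_l\}$, with diameters bounded below, all of whose points have $2n-2$ coordinates in one countable closed set $E^{m'}$.

A subsequence of the $\Gamma_l$ converges to a continuum on which $x_i$ is constant. By Lemma 2.2, this continuum has a point at which two coordinates $x_a,x_b$, with $a,b\ne i$, lie outside $E^{m'}$. Near this point the $\Gamma_l$ have subcontinua, with diameters bounded below, on which all the other coordinates lie in $E^{m'}$ and hence are constant. These subcontinua lie in distinct planes, contrary to Lemma 2.3. ∎

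Let $\Theta$ be the union of the sets $E^m$ over all thin scales of all admissible sequences.

**Lemma 4.4.** *If $n\ge3$, there are no thin scales. If $n=2$, every $\Theta_j$ is nowhere dense.*

**Proof.** We first prove the following claim.

*Consider a closed system in $X'$ with range $T'$, and a finite set $E^*$ of exceptional values. Suppose that every fiber $Y_t$ of each of its cylinders contains a point with $2n-2$ coordinates in $E^*$. Then each $\Theta_j\cap\operatorname{int}T'_j$ is finite.*

Fix a thin scale and $m$. Let $F_j$ be the set of limits of sequences $t^\nu\in T'_j$ with $|g_j^\nu(t^\nu)|\ge M^\nu-D_m^\nu-o(1)$. Then $E^m_j\cap\operatorname{int}T'_j\subset F_j\subset E_j^{m+1}$, so $F$ is finite.

Let $t=\lim t^\nu\in F_j\setminus E^*_j$. Given $2k$ points, choose a cylinder $Y$ of type $j$ that avoids them and has almost all $t^\nu$ in its base. Choose $x^\nu\in Y_{t^\nu}$ with $2n-2$ coordinates in $E^*$. For almost all $\nu$, these do not include the $j$-th coordinate, and $g^\nu$ vanishes at them. So the two remaining terms of $Ag^\nu(x^\nu)$ cancel up to $o(1)$. Hence $\lim x^\nu\in Y$ has all coordinates in $E^*\cup F$.

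Thus $E^*$ and $F$ satisfy the hypothesis of Lemma 2.1. The same holds with any finite union of such sets $F$. So every such union has at most $2|E^*|$ elements, which proves the claim.

Let $n\ge3$, and suppose a scale is thin. Take a fine net $\Lambda\subset E^m$. By Lemma 3.2(a), every fiber of each cylinder of the original system meets a $\Lambda$-curve. By Lemma 4.2, the claim applies with $E^*=E^{m+1}$. This contradicts the density of $\bigcup_mE^m_j$.

Let $n=2$, and suppose that $\Theta_i$ is dense in an interval. Shrinking once for each index, we find a nonempty open subset $V$ of a cylinder of the original system, and a set of indices $H\ni i$, such that
$$\pi_j(V)\subset\overline{\Theta_j}\quad(j\in H),\qquad \pi_j(V)\cap\Theta_j=\emptyset\quad(j\notin H).$$
Take a closed system in $V$, with range $T'$.

For infinitely many $t\in\Theta_i$, Lemmas 3.2(b) and 4.2 give continua in $V\cap\{x_i=t\}$ with diameters bounded below. On each of them, every point has two coordinates in a finite subset of $\Theta$. If $|H|\le2$, these continua would lie in distinct planes, contrary to Lemma 2.3. So $|H|\ge3$.

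For $j\in H$, choose fine nets $\Lambda_j\subset\Theta_j\cap\operatorname{int}T'_j$. Each value in $\Lambda$ belongs to a set $E^m$ of its own thin scale, and has its own approximating sequence $t^\nu$. Let $E^*$ be the finite union of the corresponding sets $E^{m+1}$. Apply Lemma 3.2(a) to the approximating nets and pass to the limit. The resulting continua meet every fiber of each cylinder of the new system.

Each point of these continua has a coordinate in $\Lambda\subset E^*$. If it has only one such coordinate $t$, then by (D3) it lies on a small $\{t\}$-curve for the admissible sequence belonging to $t$, and Lemma 4.2 applies. In either case the point has two coordinates in $E^*$. The claim now contradicts the density of $\Theta_i$ in $T_i'$. ∎

**Proof of Theorem 4.1.** If $n\ge3$, put $T^0=T$. If $n=2$, Lemma 4.4 gives a point of $B$ with no coordinate in $\overline\Theta$. Let $T^0\subset T$ be a small closed box centered at this point, with $T^0_j\cap\Theta_j=\emptyset$ for all $j$, and replace $B$ by $B\cap\operatorname{int}T^0$.

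Suppose the theorem fails for some $r$. Take the $\nu$-th grid and $C=\nu^2$, and rescale the tuple violating (4.1). We obtain an admissible sequence, an index $j_0$ and intervals $J^\nu\subset T^0_{j_0}$ of length $r$ such that
$$\|g^\nu\|_{T^0}-\max_{J^\nu}g^\nu_{j_0}=\nu\quad\text{for almost all }\nu.\tag{4.2}$$

*The case $n=2$.* The sequences $D_m^\nu=M^\nu-\|g^\nu\|_{T^0}+m$ form a scale. Some $E^1_j$ meets $T^0_j$, so the scale is not thin. By Lemma 4.3, some $E^m_{j_0}$ meets the interior of $\lim J^\nu$. This contradicts (4.2).

*The case $n\ge3$.* Let $d_m^\nu$ be the maximum of $M^\nu-\max_Jg_j^\nu$ over all $j$ and all closed intervals $J\subset T_j$ of length $r/m$. Then $\nu\le d^\nu_1\le d^\nu_2\le\cdots$, and $D_m=n^md_m$ is a scale. We proceed in three steps.

*Step 1. Some $E^m$ contains all of $T$.* By Lemmas 4.3 and 4.4, some $E^{m-1}$ contains a fine net $\Lambda$ of nonexceptional values. By Lemma 3.2(a), the projections of $\Lambda$-curves cover every $T_j$. These curves contain no planar continuum, because by Lemma 2.2 a planar continuum has a point with no coordinate in $\Lambda$. Lemma 4.2 gives $E^m_j=T_j$ for all $j$.

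Put $D=d_m$, and define
$$\delta_j(t)=\inf\{c>0:\ t\in E_j(cD)\},\qquad t\in T_j.$$
These functions are lower semicontinuous and bounded by $n^m$. One of them is at least $1$ somewhere, namely at the midpoint of the limit of the intervals that attain $d_m^\nu$.

Suppose that $y^\nu\in X'$ converge to $y$, and that $g_i^\nu(y_i^\nu)\ge M^\nu-b_iD^\nu$ for all $i$ in a set $I$ of $n$ indices. Since $k=2n$,
$$\sum_{j\notin I}\big(M^\nu+g_j^\nu(y_j^\nu)\big)=\sum_{i\in I}\big(M^\nu-g_i^\nu(y_i^\nu)\big)+Ag^\nu(y^\nu).$$
The terms on the left are nonnegative. Dividing by $D^\nu$, we obtain
$$\sum_{j\notin I}\delta_j(y_j)\le\sum_{i\in I}b_i.\tag{4.3}$$

*Step 2. The $\delta_j$ have a common generic value.* Call $x\in X'$ generic if each $x_j$ is interior to $T_j$ and is a continuity point of $\delta_j$. The discontinuities of a semicontinuous function form a meager set, so generic points are dense in each cylinder of the system.

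We claim that at a generic point all the numbers $\delta_j(x_j)$ are equal. Apply Lemma 2.4 to these numbers and to a small closed neighborhood $V$ of $x$ in $X'$. Take an interior point $(t_i)_{i\in I}$ of $\pi_I(V)$ and $\tau>0$. Approximate each $t_i$ as in the definition of $E_i((\delta_i(t_i)+\tau)D)$, and lift these approximations to points $y^\nu\in V$. Then (4.3) gives
$$\sum_{j\notin I}\delta_j(y_j)\le\sum_{i\in I}\delta_i(y_i)+n\tau.$$
Let $\tau\to0$ and let $V$ shrink to $x$. By Lemma 2.4, $\max_j\delta_j(x_j)=\min_j\delta_j(x_j)$, as claimed.

Consequently, for every $b$ the sets $G_j=\operatorname{int}\{\delta_j<b\}$ satisfy the hypothesis of Lemma 3.4. Let $c$ be the infimum of those $b$ for which they are dense. By lower semicontinuity, $\delta_j\le c$ everywhere, so $c\ge1$. For $b<c$, all the closed sets $\{\delta_j\le b\}$ are nowhere dense.

*Step 3. The highest peak gives a contradiction.* Choose $i$ and $t^\nu\in T_i$ with $g_i^\nu(t^\nu)=M^\nu$ for almost all $\nu$. Put $t=\lim t^\nu$, and take a cylinder $Y$ of the system, of type $i$, with almost all $t^\nu$ in its base. For $0<\tau<c$, the set
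$$Z=\{x\in Y_t:\ \delta_j(x_j)\le c-\tau\text{ for some }j\ne i\}$$
has dimension at most $n-2$, by (2.1) and (D2). Remove it from $Y$ by Lemma 3.1(c).

Apply Lemma 3.2(a) to the new cylinder, using a fine net $\Lambda\subset E((c+\tau)D)$. We get points $y^\nu$ with $y_i^\nu=t^\nu$ and with $n-1$ further coordinates in $\Lambda^\nu$. Their limit lies in $Y_t\setminus Z$. So (4.3) gives
$$n(c-\tau)\le(n-1)(c+\tau).$$
This is false for small $\tau$. ∎

## 5. Proof of the dimension theorem

**Proof of Theorem 2.1.** Let $X'$, $B$ and $T^0$ be as in Theorem 4.1.

Every nonempty open subset of $X$ contains a cylinder of any given type $j$, together with a nonempty open set that misses the cylinder and projects into its base. Indeed, take a cylinder, remove a point of an interior fiber by Lemma 3.1(c), and take a small neighborhood of that point.

Repeating this $2k$ times, we find pairwise disjoint cylinders $U_j^+,U_j^-\subset B$ of type $j$, for $j=1,\dots,k$. We also get a nonempty open set $B'\subset B$, disjoint from them, such that $\pi_j(B')$ lies in the bases of both $U_j^\pm$. Choose a closed system in $B'$, with union $X''$ and range $T''$.

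Choose $r$ smaller than the length of $T_1''$, and so small that Lemma 3.2(a) holds, with nets in $T^0$, for the $U_j^\pm$ and for all cylinders of this system. Apply Theorem 4.1 with $r/2$. This fixes a grid, a constant $C$ and, by Lemma 4.1, an odd map $\Phi$ into $\mathbb R^N$.

For a polynomial $p$ of degree at most $N$, define a continuous function on a closed subset of $X$ by
$$f_p=\pm p(x_j)\ \text{ on }U_j^\pm,\qquad f_p=0\ \text{ on }X'\cup X''.$$
Approximate $f_p$ for each $p$ in a basis. For every $\nu$ this gives a linear map $p\mapsto g_p$ such that $|Ag_p-f_p|\le1/\nu$ whenever $p$ lies on the unit sphere of the coefficient space $\mathbb R^{N+1}$. By the Borsuk–Ulam theorem, the odd map $p\mapsto\Phi(g_p)$ has a zero $p^\nu$ on this sphere. Let $g^\nu$ be the corresponding balanced tuple. Put $p=\lim p^\nu\ne0$ and $M^\nu=\|g^\nu\|_{T^0}$.

By (4.1), there is an $r$-net in $T^0$ on which $g^\nu\ge M^\nu-C/\nu$. There is another on which $-g^\nu\ge M^\nu-C/\nu$. Define
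$$F_j=\{\lim t^\nu:\ t^\nu\in T''_j,\ \ M^\nu-|g_j^\nu(t^\nu)|\to0\}.$$
By the choice of $r$, the set $F$ is not empty.

Let $t=\lim t^\nu\in F_j$. Changing the signs of $g^\nu$ and $p^\nu$ if necessary, assume that $g_j^\nu(t^\nu)=M^\nu-o(1)$. Let $Y$ be any of our cylinders in $B$ that has type $j$ and almost all $t^\nu$ in its base. By Lemma 3.2(a), there are points $y^\nu\in Y_{t^\nu}$ at which $n$ terms of $Ag^\nu$ equal $M^\nu-o(1)$. The other $n$ terms are at least $-M^\nu$. Hence
$$\lim f_{p^\nu}(y^\nu)\ge0.\tag{5.1}$$
If equality holds, then each of the other $n$ terms equals $-M^\nu+o(1)$.

Taking $Y=U_j^+$ and $Y=U_j^-$ in (5.1), we get $p(t)=0$. Therefore $F$ is finite.

If $Y$ belongs to the closed system in $B'$, then equality holds in (5.1), and $y^\nu\in T''$. So $\lim y^\nu$ is a point of $Y_t$ with all coordinates in $F$. By Definition 3.2(iii), each value in $F$ is therefore a coordinate of at least $2k$ such points. Lemma 2.1 with $E=\emptyset$ gives $F=\emptyset$, a contradiction. ∎

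**Corollary 5.1.** *Let $X$ be a compact metric space of finite dimension $n\ge2$, for example $[0,1]^n$.*

*(a) The least $k$ for which some space $\mathcal A(h_1,\dots,h_k)$ is dense in $C(X)$ is $2n+1$.*

*(b) For any $h_1,\dots,h_{2n}\in C(X)$, the closure of $\mathcal A(h_1,\dots,h_{2n})$ has infinite codimension. In particular, there are two different probability measures on $X$ under which each $h_j$ has the same distribution.*

**Proof.** Part (a) follows from Theorem 2.1 and Ostrand's theorem.

For (b), suppose that the annihilating measures form a finite-dimensional space. Choose an $n$-dimensional compact set $Y\subset X$ for which the subspace of those supported in $Y$ has the least dimension. By Theorem 2.1 this subspace contains a nonzero measure. Let $y$ be a point of its support. By (D2), $Y\setminus\{y\}$ contains an $n$-dimensional compact set, and for this set the dimension is smaller. This is a contradiction.

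The two probability measures are the normalized positive and negative parts of a nonzero annihilating measure. ∎

## 6. RBF networks with fixed centroids

We now apply Theorem 2.1 to the networks (1.1). The condition on $\sigma$ in part (b) holds, for example, for Gaussians and continuous sigmoids (see [4]).

**Theorem 6.1.** *Let $S\subset\mathbb R^d$ consist of $k\ge3$ points, and let $\sigma\in C(\mathbb R)$.*

*(a) If $X\subset\mathbb R^d$ is compact and $\mathcal G(\sigma,S)$ is dense in $C(X)$, then $\dim X\le(k-1)/2$.*

*(b) Assume that $k\le d$, that $S$ is affinely independent, and that the shifts of $\sigma$ span a dense subspace of $C(\mathbb R)$ for uniform convergence on compact sets. Then a compact metric space $K$ is homeomorphic to a set $X\subset\mathbb R^d$ on which $\mathcal G(\sigma,S)$ is dense if and only if $\dim K\le(k-1)/2$.*

**Proof.** (a) If $\dim X\le1$, there is nothing to prove. Otherwise apply Theorem 2.1 to $h_j(x)=\|x-c_j\|$, since $\mathcal G(\sigma,S)\subset\mathcal A(h_1,\dots,h_k)$.

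(b) Necessity is part (a). For sufficiency, choose $x_0$ outside the affine hull of $S$. The vectors $x_0-c_j$ are linearly independent, so $h=(h_1,\dots,h_k)$ is a submersion at $x_0$. It therefore has a continuous right inverse $s$ on a small cube $Q\subset\mathbb R^k$.

By Ostrand's theorem, adding constant coordinates if necessary, we can embed $K$ in $\mathbb R^k$ so that every continuous function on it is a sum of continuous functions of the coordinates. After scaling and translating, the image $K'$ lies in $Q$. Put $X=s(K')$. Then $X$ is homeomorphic to $K$, and every $f\in C(X)$ has the form $\sum_jg_j(\|x-c_j\|)$. It remains to approximate each $g_j$ on $h_j(X)$ by a linear combination of shifts of $\sigma$. ∎

**Remark.** In dimension one, approximation can require fewer terms than representation. On the unit circle take $h_1=\cos\theta$ and $h_2=\cos(\theta-\alpha)$, with $\alpha/\pi$ irrational. Then $\mathcal A(h_1,h_2)$ contains $\cos m\theta$ and $\cos m(\theta-\alpha)$ for all $m$. So it contains all trigonometric polynomials and is dense. Exact representation on the circle requires three terms [11]. By Corollary 5.1, no such saving is possible on any compact metric space of higher dimension.
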